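\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Lo}{\mathbf{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mec}{\mathcal{M}}
\newcommand{\fed}{\mathrm{fed}}

\title{A Short Proof that D-Optimality Aligns Incentives\\ in Collaborative Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who pool data for a linear model may each care only about their own part of the population. Huang, Karimireddy and Jordan proved that, with equal sampling costs, such agents nevertheless choose a globally optimal design if they measure accuracy by the D-criterion, and that this fails for the A-, E-, V- and G-criteria. We give a short, self-contained proof of this theorem. One block factorization shows that under the D-criterion all agents maximize the same concave function, and one three-point example disposes of the other four criteria. No gradient or Hessian is computed, and the Kiefer--Wolfowitz theorem is not needed. The argument also determines the equilibria for unequal costs, and we include a shorter analysis of the same authors' information-maximizing mechanism.
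\end{abstract}

\section{Introduction}

Suppose that several hospitals fit one regression model to their pooled measurements. Each hospital pays for its own measurements, chooses which of its patient groups to sample, and judges the model by its accuracy on those groups. Nobody in this arrangement is responsible for the population as a whole, so one would expect the combined sample to be poorly allocated.

Huang, Karimireddy and Jordan \cite{hkj} showed that the outcome depends on how accuracy is measured. Their main result \cite[Proposition~4.2]{hkj} says that, among the five standard criteria of experiment design, the D-criterion alone guarantees that equilibria are optimal designs. Their proof computes the gradient of each local criterion, establishes concavity through the Hessian and the Schur product theorem, and matches the first-order conditions with the Kiefer--Wolfowitz equivalence theorem \cite{kw}. A second matrix lemma gives individual rationality, and three separate arguments treat the other criteria. This prompts the question:

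\begin{center}
\textit{Is there a direct reason why agents with different goals solve the global design problem?}
\end{center}

There is. An agent's D-criterion differs from the global one by a term that she cannot influence. We use this observation as follows.
\begin{itemize}
\item We prove the efficiency theorem in full (Proposition~\ref{prop:main}). A single factorization gives both a common objective and individual rationality, and rescaling identifies the maximizers of that objective. Beyond elementary linear algebra and calculus, we use only the concavity of $\log\det$.
\item We give one explicit instance on which the A-, E-, V- and G-criteria all fail. Its equilibria are found by minimizing $a/t+ct$ over $t>0$.
\item We reprove the companion result on information maximization \cite[Propositions~5.1 and~5.3]{hkj}. One chain of inequalities yields both existence and uniqueness of the equilibrium (Proposition~\ref{prop:max}).
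\end{itemize}

\paragraph{Related work}
The model and both propositions are due to \cite{hkj}, which builds on the accuracy-shaping mechanisms of \cite{kgj}. We know of no other proofs of them. Potential games were developed by Monderer and Shapley \cite{ms}, and it is known that equilibria maximize a smooth concave potential; see Neyman \cite{neyman}. The closest argument to ours is that of Roussillon, Gast, Loiseau and Mertikopoulos \cite[Proposition~1 and Theorem~2]{rglm}, who continue the work of \cite{gilr}. They combine a potential with homogeneity to show that the equilibria of a regression game with linear costs are optimal designs, and Steps~2 and~3 of our proof follow that pattern. Their agents share one estimation cost, so the potential is present by assumption. In sensor planning, Choi and Lee \cite{cl} choose local utilities so as to make the global mutual information a potential.

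What we add is the observation that the different utilities prescribed in \cite{hkj} already have a potential. The determinant identity behind this is classical in the design of experiments for a subset of the parameters; see \cite[Lemma~4]{harman} and the discussion there. The gradient formula of \cite[Lemma~F.1]{hkj} is a differential form of our observation, and a Schur complement appears in \cite[Lemma~F.2]{hkj}, which supplies individual rationality there. Our counterexample comes from tilting one vector in the example that \cite{hkj} uses for the G- and E-criteria. Our proof of Proposition~\ref{prop:max} condenses theirs and keeps its two ideas, raising a contribution to its target and appealing to maximality. None of these cited results is assumed below.

\paragraph{Notations}
Inequalities between vectors are coordinatewise, and $|w|$ is the sum of the entries of $w\ge0$. We write $w_G$ for the restriction of $w$ to $G\subseteq[n]$, and $(z,w_{G^c})$ for $w$ with that block replaced by $z$. The probability simplex in $\R^n$ is $\Delta$, the standard basis vectors are $e_i$, and $\succeq$ is the positive semidefinite order.

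\section{Principal-Agent Experiment Design}

This section recalls the model of \cite{hkj}.

\subsection{Designs and optimality criteria}

Let $\X=(x_1,\dots,x_n)$ span $\R^d$, with repetitions allowed. Sampling at $x_i$ returns $\theta^\top x_i$ plus independent centered noise of unit variance. A \emph{design} $w\in\R^n_+$ specifies how much to sample at each point, and its information matrix is
\[
\M(w)=\sum_{i=1}^n w_ix_ix_i^\top .
\]
As in \cite[footnote~1]{hkj}, we restrict attention to $\W=\{w\in\R^n_+:\M(w)\succ0\}$ and give every other design the value $-\infty$. For a covariance matrix $C$ and a list of points $Y$, the five standard criteria are
\begin{gather*}
f_D=-\log\det C,\qquad f_A=-\operatorname{tr}C,\qquad f_E=-\|C\|_2,\\
f_V=-\frac1{\#Y}\sum_{y\in Y}y^\top Cy,\qquad f_G=-\max_{y\in Y}y^\top Cy .
\end{gather*}
The \emph{global} criterion takes $C=\M(w)^{-1}$ and $Y=\X$. Its maximizers over $\Delta$ are the \emph{optimal} designs, and their positive multiples are called \emph{efficient}.

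\subsection{Agent utility}

The sets $G_1,\dots,G_K$ partition $[n]$. Agent $k$ chooses $w_{G_k}$ and pays $c^{(k)}>0$ per unit. Her points $\X_k=(x_i)_{i\in G_k}$ span a subspace of dimension $r_k\ge1$, and the columns of $A^{(k)}\in\R^{d\times r_k}$ form an orthonormal basis of it. Her information matrices with the pooled data $w$, and with only her own data $z\in\R_+^{G_k}$, are
\[
\M^{(k)}(w)=\big({A^{(k)}}^\top\M(w)^{-1}A^{(k)}\big)^{-1},
\qquad
\Lo^{(k)}(z)=\sum_{i\in G_k}z_i\,{A^{(k)}}^\top x_ix_i^\top A^{(k)} .
\]
Her criterion $f^{(k)}$ uses the list $Y=({A^{(k)}}^\top x_i)_{i\in G_k}$. Her utility, and the best she can do alone, are
\[
u^{(k)}(w)=f^{(k)}\big(\M^{(k)}(w)^{-1}\big)-c^{(k)}|w_{G_k}|,
\qquad
v^{(k)}_*=\max_{z\ge0}\Big\{f^{(k)}\big(\Lo^{(k)}(z)^{-1}\big)-c^{(k)}|z|\Big\},
\]
where a singular $\Lo^{(k)}(z)$ again has value $-\infty$.

\subsection{Mechanisms and strategic behavior}

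A \emph{mechanism} $\mec$ returns to agent $k$ a model trained on a design $0\le\mec^{(k)}(w)\le w$. Her payoff is then
\[
U^{(k)}(w)=f^{(k)}\big(\M^{(k)}(\mec^{(k)}(w))^{-1}\big)-c^{(k)}|w_{G_k}| .
\]
Standard federated learning is the mechanism $\mec^{(k)}_\fed(w)=w$, for which $U^{(k)}=u^{(k)}$.

\begin{definition}[Strategic response]
A design $w\in\W$ is an \emph{equilibrium} if $U^{(k)}(w)\ge U^{(k)}(z,w_{G_k^c})$ for all $k$ and all $z\ge0$. It is \emph{individually rational} if $U^{(k)}(w)\ge v_*^{(k)}$ whenever $w_{G_k}\ne0$. A \emph{strategic response} is an individually rational equilibrium.
\end{definition}

\section{Efficiency and Free-Riding in Federated Learning}

\subsection{Efficiency}

A mechanism is \emph{incentive-compatibly efficient} for a criterion if every strategic response is efficient, whatever the agents' points. The following is \cite[Proposition~4.2]{hkj}, with one instance now serving all of its second part.

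\begin{proposition}[Efficiency singles out the D-criterion]\label{prop:main}
Let $c^{(1)}=\dots=c^{(K)}=c>0$.
\begin{enumerate}
\item Under the D-criterion, the strategic responses to $\mec_\fed$ are exactly the designs $\frac dc\,\pi^*$ with $\pi^*$ D-optimal.
\item Let $\X_1=(e_1+e_2)$ and $\X_2=(e_2,e_3)$ in $\R^3$. Under each of the A-, E-, V- and G-criteria, $\mec_\fed$ has exactly one strategic response, and it is not efficient.
\end{enumerate}
Hence D is the only one of the five criteria for which $\mec_\fed$ is incentive-compatibly efficient.
\end{proposition}

The proof is in Appendix~\ref{app:main}. Write $c_i=c^{(k)}$ for $i\in G_k$. We show there that under the D-criterion, for arbitrary costs, the equilibria and the strategic responses both coincide with the maximizers of
\begin{equation}\label{eq:phi}
\Phi(w)=\log\det\M(w)-\sum_{i=1}^nc_iw_i .
\end{equation}

\begin{remark}[Why the determinant]
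Under Gaussian noise, the entropy of the least squares estimate is the entropy of its component in $\operatorname{span}\X_k$ plus the conditional entropy of the remainder. Agent $k$ cares about the first term, and her samples do not affect the second. She therefore receives the entire global benefit of each sample she buys.
\end{remark}

\begin{remark}[Unequal costs]
Substituting $w_i=t\pi_i/c_i$, with $t>0$ and $\pi\in\Delta$, turns \eqref{eq:phi} into $\log\det\big(\sum_i\pi_ix_ix_i^\top/c_i\big)+d\log t-t$. So in general the strategic responses are given by $w_i=d\pi_i^*/c_i$, where $\pi^*$ is D-optimal for the points $x_i/\sqrt{c_i}$.
\end{remark}

\subsection{Free-riding}

Suppose that $x_jx_j^\top=\sum_i\alpha_ix_ix_i^\top$ with $\alpha\ge0$ and $\sum_i\alpha_ic_i<c_j$. If $w_j>0$, then the design $w+w_j(\alpha-e_j)$ has the same information matrix as $w$ and costs less, so $w$ does not maximize $\Phi$. Thus $w_j=0$ at every equilibrium under the D-criterion. This covers both free-riding results of \cite{hkj}: Proposition~4.6, with the common cost used in its proof, and Proposition~4.8.

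\section{Information Maximization}

Now let all agents use the D-criterion, with arbitrary positive costs. Let
\[
\F=\{w\in\W:\ u^{(k)}(w)\ge v^{(k)}_*\text{ for all }k\},
\]
and let $w_{\max}$ maximize $\det\M$ on $\F$. The mechanism proposed in \cite{hkj} discounts the data returned to an agent who falls short of this target:
\[
\mec^{(k)}_{\max}(w)=\exp\Big(-\frac{c^{(k)}}{r_k}\sum_{i\in G_k}\max\{w_{\max,i}-w_i,\,0\}\Big)\,w .
\]

\begin{proposition}[Information maximization]\label{prop:max}
A maximizer $w_{\max}$ exists, and for any choice of it:
\begin{enumerate}
\item every strategic response $w$ to any mechanism has $\det\M(w)\le\det\M(w_{\max})$;
\item $w_{\max}$ is the unique strategic response to $\mec_{\max}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:max}.

\section{Conclusions}

Under the D-criterion, federated experiment design is a potential game whose potential is total information minus total cost. Efficiency, the total sample size $d/c$, the effect of unequal costs and free-riding can all be read from this one function. As in the precise statement of \cite{hkj}, the negative result concerns the four other standard criteria; we do not classify all conceivable ones.

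\appendix

\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}[Proof of part 1]
The first two steps allow arbitrary costs.

\medskip\noindent\textbf{Step 1: every agent maximizes $\Phi$.}
Fix $w\in\W$ and $k$. By Lemma~\ref{lem:block}, there is $N\succeq0$ such that, as functions of $z\ge0$,
\[
u^{(k)}(z,w_{G_k^c})=\log\det\big(\Lo^{(k)}(z)+N\big)-c^{(k)}|z|=\Phi(z,w_{G_k^c})+\text{const}.
\]
The middle expression is at least its value with $N=0$, whose maximum is $v_*^{(k)}$. So every equilibrium is individually rational. By the last expression, $w$ is an equilibrium exactly when no single agent can increase $\Phi$.

\medskip\noindent\textbf{Step 2: the equilibria are the maximizers of $\Phi$.}
A maximizer is an equilibrium by Step~1. Conversely, let $w$ be an equilibrium and let $w'\in\W$. Write $w'-w=\sum_k\delta_k$ with $\delta_k$ supported on $G_k$. Agent $k$ can move to $w+t\delta_k$ for $0\le t\le1$, so $\nabla\Phi(w)\cdot\delta_k\le0$. Since $\Phi$ is concave and differentiable where $\M\succ0$,
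\[
\Phi(w')-\Phi(w)\le\sum_k\nabla\Phi(w)\cdot\delta_k\le0 .
\]

\medskip\noindent\textbf{Step 3: rescaling.}
Write $w=t\pi$ with $t>0$ and $\pi\in\Delta$. With equal costs,
\[
\Phi(t\pi)=\log\det\M(\pi)+(d\log t-ct).
\]
This is maximal exactly when $t=d/c$ and $\pi$ is D-optimal. Such a $\pi$ exists because $\Delta$ is compact and $\X$ spans $\R^d$.
\end{proof}

\begin{proof}[Proof of part 2]
Here $(x_1,x_2,x_3)=(e_1+e_2,e_2,e_3)$, and $\W$ is the open positive orthant. With $s_i=1/w_i$,
\[
\M(w)^{-1}=\begin{pmatrix}s_1+s_2&-s_2&0\\-s_2&s_2&0\\0&0&s_3\end{pmatrix},
\qquad x_i^\top\M(w)^{-1}x_i=s_i .
\]
The agents' covariance matrices $\M^{(k)}(w)^{-1}$ are $s_1/2$ and $\operatorname{diag}(s_2,s_3)$, the same as when they work alone. So $w^*$ is a strategic response exactly when each agent minimizes her own loss $-f^{(k)}$ plus her cost. When the loss of agent~2 is $\max\{s_2,s_3\}$, she takes $w_2=w_3$, since any excess is wasted. As $a/t+ct$ has the unique minimizer $t=\sqrt{a/c}$, we obtain the following table.
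\begin{center}
\begin{tabular}{ccccc}
\toprule
criterion & loss of agent 1 & loss of agent 2 & $\sqrt{2c}\,w^*$ & global loss\\
\midrule
A & $s_1/2$ & $s_2+s_3$ & $(1,\sqrt2,\sqrt2)$ & $s_1+2s_2+s_3$\\
V & $s_1$ & $(s_2+s_3)/2$ & $(\sqrt2,1,1)$ & $(s_1+s_2+s_3)/3$\\
G & $s_1$ & $\max\{s_2,s_3\}$ & $(\sqrt2,1,1)$ & $\max\{s_1,s_2,s_3\}$\\
E & $s_1/2$ & $\max\{s_2,s_3\}$ & $(1,1,1)$ & $\|\M(w)^{-1}\|_2$\\
\bottomrule
\end{tabular}
\end{center}
By Cauchy--Schwarz, the efficient designs for A are the multiples of $(1,\sqrt2,1)$. For V and G they are the multiples of $(1,1,1)$. For E, the upper $2\times2$ block of $\M(1,1,1)^{-1}$ has norm at least $2$. Hence $(1,1,\frac12)$ has the same loss as $(1,1,1)$, and scaling it up to total mass $3$ makes it strictly better. In no case is $w^*$ efficient.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:max}}\label{app:max}

\begin{proof}
Put $g_k=\log\det\M^{(k)}$. Then $g_k(tw)=g_k(w)+r_k\log t$, and $g_k$ is nondecreasing in $w$ because inversion reverses $\succeq$. By Step~3 above, applied to agent $k$ alone, $v_*^{(k)}$ is attained at some $z^{(k)}$. By Lemma~\ref{lem:block}, playing $z^{(k)}$ gives her $u^{(k)}\ge v^{(k)}_*$ in any design of $\W$.

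\medskip\noindent\textbf{Existence of $w_{\max}$.}
The support of $z^{(k)}$ spans $\operatorname{span}\X_k$, so $w^0=(z^{(1)},\dots,z^{(K)})$ lies in $\W$, and hence in $\F$. Since $g_k(w)\le g_k(1,\dots,1)+r_k\log|w|$, we have $\sum_ku^{(k)}(w)\to-\infty$ as $|w|\to\infty$. Thus $\{w\in\F:\det\M(w)\ge\det\M(w^0)\}$ is compact and nonempty, and a maximizer $m=w_{\max}$ exists.

\medskip\noindent\textbf{Part 1.}
In a strategic response $w$, each contributing agent has $u^{(k)}(w)\ge U^{(k)}(w)\ge v_*^{(k)}$. Replace each zero block $w_{G_k}$ by $z^{(k)}$. The resulting design lies in $\F$ and is at least $w$, so $\det\M(w)\le\det\M(m)$.

\medskip\noindent\textbf{Part 2.}
We may assume that all $x_i\ne0$,\footnote{If $x_i=0$ then $m_i=0$, since moving that weight to a nonzero point of the same agent would stay in $\F$ and increase $\det\M$. Sampling at $x_i$ is then a pure loss under $\mec_{\max}$, and the point can be deleted.} so that $\det\M$ is strictly increasing in each coordinate on $\W$. By Lemma~\ref{lem:block}, $g_k$ is then strictly increasing in each coordinate of $G_k$. Under $\mec_{\max}$,
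\[
U^{(k)}(w)=g_k(w)-c^{(k)}\sum_{i\in G_k}\max\{w_i,m_i\}.
\]
Raising a coordinate $w_i<m_i$ to $m_i$ therefore strictly benefits its owner. So we need only consider designs $w\ge m$, both as equilibria and as deviations from $m$. For these, $U^{(k)}=u^{(k)}$.

Let $w\ge m$ with $w\ne m$. Then $\det\M(w)>\det\M(m)$, so $w\notin\F$, and some agent $k$ has
\[
u^{(k)}(w)<v_*^{(k)}\le u^{(k)}(m)\le u^{(k)}(m_{G_k},w_{G_k^c}).
\]
The two ends show that $w$ is not an equilibrium, and that $w_{G_k}\ne m_{G_k}$. In particular, if $w$ is a deviation from $m$ by a single agent, then that agent is $k$, and she loses by it. Hence $m$ is the unique equilibrium. It is individually rational because $m\in\F$.
\end{proof}

\section{Supporting Lemma}

\begin{lemma}\label{lem:block}
Fix $k$ and $w\in\W$. There are a matrix $N\succeq0$ and a number $\rho>0$ such that every design $w'=(z,w_{G_k^c})$ satisfies
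\[
\det\M(w')=\rho\,\det\big(\Lo^{(k)}(z)+N\big),
\qquad\text{and}\qquad
\M^{(k)}(w')=\Lo^{(k)}(z)+N\ \text{ if }w'\in\W .
\]
\end{lemma}

\begin{proof}
Choose orthonormal coordinates in which $A^{(k)}=\binom I0$. The data of agent $k$ enter only the upper left block of $\M(w')$, so
\[
\M(w')=\begin{pmatrix}\Lo^{(k)}(z)+P&Q\\Q^\top&R\end{pmatrix}
\]
with $P,Q,R$ independent of $z$. Here $R\succ0$, since it is a principal block of $\M(w)$. Setting $N=P-QR^{-1}Q^\top$, we have
\[
\M(w')=T\begin{pmatrix}\Lo^{(k)}(z)+N&0\\0&R\end{pmatrix}T^\top,
\qquad
T=\begin{pmatrix}I&QR^{-1}\\0&I\end{pmatrix}.
\]
Taking $z=0$ shows that $N\succeq0$. Taking determinants gives the first formula with $\rho=\det R$. Inverting and using $T^{-1}A^{(k)}=A^{(k)}$ gives the second. (If $r_k=d$, then $Q$ and $R$ are absent, $N=P$ and $\rho=1$.)
\end{proof}

\end{document}
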